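# Realization of Mean Responses by Random Abstract Parabolic Systems with Unbounded Input and Output: Characterization and Minimal Sector Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean step responses of random abstract parabolic systems are characterized. The systems have one input, one output and zero initial state. They are given by uniformly bounded and coercive forms on a complex Gelfand triple $V\hookrightarrow H\hookrightarrow V^*$, with input and output functionals in $V^*$. A function is the mean step response of such a population if and only if it vanishes at $0+$, extends holomorphically with an exponential bound to a sector about the positive time axis, and has finite $r$-variation on $(0,1]$ for some finite $r$. An exact formula is obtained for the infimum of the sector angles of the forms that can produce a given response. Every larger angle below $\pi/2$ is attained by a population with one uniformly distributed parameter, each of whose members evolves in a finite dimensional subspace. For forms of angle $\theta$, the peak gain of the population model sampled $n$ times on a fixed horizon is $O((\log n)^{2\theta/\pi})$, and this exponent cannot be lowered.

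*Keywords:* Realization theory, Random parameters, Abstract parabolic systems, Regularly dissipative operators, Functions of finite $r$-variation.

## 1. Introduction

A transdermal alcohol sensor responds differently on different wearers and on different days. Sirlanci, Luczak and Rosen [1] describe this variability by a parabolic system with random parameters, and they fit its expected output to pooled data. Their theory is not tied to one diffusion equation. It admits any family of bounded and coercive forms, symmetric or not, with input and output functionals in $V^*$. Following [2], they treat the population as a single system of the same kind. Their consistency theorem assumes that the data come from such a population and lets the sampling interval tend to zero.

This leads to two questions. Which input-output behaviors can a population in this class have? How much of the asymmetry of the forms can be read off from the mean output?

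Two neighboring classes are well understood. By a theorem of Salamon [3], every function that is bounded and holomorphic in a right half-plane is the transfer function of a well-posed system on a Hilbert space. For self-adjoint dynamics, the spectral theorem reduces realization to representation by a measure on the real line (see [4]). In particular, symmetric forms, such as those in the examples of [1], give step responses of bounded variation near $t=0$. The class in [1] lies between these two, and we know of no earlier description of its responses. Related work includes the criteria for bounded-input bounded-output stability in [5] and the logarithmic functional calculus bounds for analytic semigroups in [6].

We answer both questions for one input, one output and zero initial state. Apart from sectorial analyticity, an exponential bound and vanishing at $0+$, the only restriction on the mean step response $y$ is that it have finite $r$-variation near $0$ for some finite $r$. Moreover, the infimum of the sector angles of the populations that produce $y$ is

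$$\theta_*(y)=\inf\ \max\Big\{\frac\pi2-\delta,\ \frac\pi2\Big(1-\frac1r\Big)\Big\}.$$

The infimum is over the pairs $(\delta,r)$ for which $y$ is holomorphic and exponentially bounded in $|\arg t|<\delta$, with uniformly bounded $r$-variation near $0$ on the rays of that sector. The first term reflects the location of the spectrum. The second is a separate obstruction, which can be positive even when $y$ is holomorphic in the whole right half-plane. The realizing populations are abstract and depend only measurably on the parameter. We do not decide when the infimum is attained.

The main contribution is the construction of a population for every admissible response. The proofs draw on three earlier ideas.

1. Necessity uses a substitute for the Pythagorean identity along nested Galerkin spaces. Such estimates go back to Gurarii and Gurarii [7] for bases, and to Feischl [8] for Galerkin methods. Gantumur [9] gives an elementary proof and examples of power growth. We need a specific exponent, so we prove the version we use.
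2. The building blocks couple geometrically separated scales through a nonsymmetric form, as in McIntosh's counterexample to Kato's square root conjecture [10]. Their angle is controlled by taking a fractional power of an accretive matrix, a device due to Kato [11]. The model case is the symbol $(1-z)^\gamma$, whose modulus is Babenko's weight [12].
3. Functions of finite $r$-variation are split into step functions, as in Coifman, Rubio de Francia and Semmes [13].

Section 2 introduces the systems and the function classes. Section 3 proves the necessary condition. Section 4 constructs the building blocks, and Section 5 assembles them and gives the main theorems. Section 6 contains examples and the application to sampled systems. Section 7 lists what remains open.

Throughout, $\Sigma_\psi=\{s\ne0:|\arg s|<\psi\}$, the letter $C$ denotes a constant that may change from line to line, and

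$$p(\theta)=\frac{\pi}{\pi-2\theta},\qquad 0<\theta<\frac\pi2 .$$

## 2. Random Abstract Parabolic Systems and Their Mean Step Responses

Let $V\hookrightarrow H$ be separable complex Hilbert spaces, densely and continuously embedded, with norms $\|\cdot\|$ and $|\cdot|_H$. Let $V^*$ be the space of bounded antilinear functionals on $V$, and write $\langle v,c\rangle=\overline{\langle c,v\rangle}$ for $c\in V^*$. Forms are linear in their first argument.

A *population* consists of a random parameter $q$ in a compact subset of Euclidean space, forms $a(q;\cdot,\cdot)$ on $V$, and functionals $b(q),c(q)\in V^*$. As in [1], we assume the following, with constants independent of $q$.

(i) **Boundedness.** $|a(q;v,w)|\le\alpha_0\|v\|\,\|w\|$, and $b(q)$, $c(q)$ are bounded in $V^*$.

(ii) **Coercivity.** $\operatorname{Re}a(q;v,v)+\lambda_0|v|_H^2\ge\mu_0\|v\|^2$, where $\lambda_0\in\mathbb R$ and $\mu_0>0$.

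(iii) **Measurability.** $a(q;v,w)$, $\langle b(q),v\rangle$ and $\langle c(q),v\rangle$ are measurable in $q$.

The individual with parameter $q$ obeys

$$\langle\dot x,v\rangle+a(q;x,v)=\langle b(q),v\rangle u\quad(v\in V),\qquad x(0)=0,$$

and has output $\langle x,c(q)\rangle$. The operator $A(q)v=-a(q;v,\cdot)$ generates an analytic semigroup on $V^*$, with domain $V$ [14]. The step response and the *mean step response* are

$$y(t;q)=\Big\langle\int_0^te^{t'A(q)}b(q)\,dt',\,c(q)\Big\rangle,\qquad y(t)=\mathbb E\,y(t;q).$$

The integral belongs to $V$ and tends to $0$ in $V$ as $t\downarrow0$. Thus $y(0+;q)=0$.

The function $y$ determines the discrete time population model of [1] for every sampling interval $\tau$. For a zero-order hold input with values $u_i$, the mean output at time $j\tau$ is

$$y_j=\sum_{i=0}^{j-1}\big[y((j-i)\tau)-y((j-i-1)\tau)\big]u_i.\tag{2.1}$$

### 2.1 The Angle of a Population

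A form is *$\theta$-sectorial* if $|\operatorname{Im}a(v,v)|\le\tan\theta\,\operatorname{Re}a(v,v)$ for all $v$. Relative to its Hermitian part, such a form is represented by $I+iS$, with $S$ self-adjoint and $\|S\|\le\tan\theta$. Hence

$$|a(v,w)|\le\sec\theta\,(\operatorname{Re}a(v,v))^{1/2}(\operatorname{Re}a(w,w))^{1/2}.\tag{2.2}$$

**Definition 2.1.** A population *has angle* $\theta\in(0,\pi/2)$ if, for some $\lambda\ge\lambda_0$, all the forms $a(q;\cdot,\cdot)+\lambda(\cdot,\cdot)_H$ are $\theta$-sectorial. It is *normalized* if one can take $\lambda=\lambda_0=0$.

Every population has angle $\arctan(\alpha_0/\mu_0)$. Adding $\lambda(\cdot,\cdot)_H$ to all the forms replaces $y$ by

$$(T_\lambda y)(t)=e^{-\lambda t}y(t)+\lambda\int_0^te^{-\lambda t'}y(t')\,dt'.$$

We have $(T_\lambda y)'=e^{-\lambda t}y'$ and $T_{-\lambda}T_\lambda y=y$. In a normalized population, the transfer function of an individual is

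$$G(s;q)=\langle(s-A(q))^{-1}b(q),c(q)\rangle=s\int_0^\infty e^{-st}y(t;q)\,dt,\qquad s>0.\tag{2.3}$$

### 2.2 Holomorphic Functions of Finite $r$-Variation

Let $1\le r<\infty$. The $r$-variation of a function or sequence $f$ is

$$\operatorname{var}_rf=\sup_{t_0<\dots<t_n}\Big(\sum_i|f(t_i)-f(t_{i-1})|^r\Big)^{1/r}.$$

It is a seminorm, and it satisfies Minkowski's integral inequality. For $F$ holomorphic on $\Sigma_\psi$ and an interval $I\subset(0,\infty)$, set

$$\operatorname{Var}_r(F;\psi,I)=\sup_{|\phi|<\psi}\operatorname{var}_r\big(I\ni\rho\mapsto F(\rho e^{i\phi})\big),$$

$$m_k(F;\psi)=\sup\{|sF'(s)|:s\in\Sigma_\psi,\ 2^{k-1}\le|s|\le2^k\}.$$

**Definition 2.2.** For $0<\delta<\pi/2$, the class $\mathcal Y(\delta,r)$ consists of the functions $y$ on $(0,\infty)$ with $y(0+)=0$ that extend holomorphically to $\Sigma_\delta$ and satisfy

$$|y(t)|\le Ce^{C|t|}\quad(t\in\Sigma_\delta),\qquad \operatorname{Var}_r(y;\delta,(0,1])<\infty.$$

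Each $T_\lambda$, $\lambda\in\mathbb R$, preserves this class. Indeed, the factor $e^{-\lambda t}$ and the integral term are uniformly Lipschitz along rays for $|t|\le1$.

**Lemma 2.1.** *Let $0<\psi<\psi'<\pi$.*

*(a) If $F$ is holomorphic on $\Sigma_{\psi'}$, then*
$$\|(m_k(F;\psi))_{k\in\mathbb Z}\|_{\ell^r}\le C\operatorname{Var}_r(F;\psi',(0,\infty)).$$

*(b) If $F$ is holomorphic on $\Sigma_\psi$, then*
$$\operatorname{Var}_r(F;\psi,I)\le\operatorname{var}_r(F(2^k))_k+C\|(m_k(F;\psi))_k\|_{\ell^r}.$$
*Here either $I=(0,\infty)$ and $k\in\mathbb Z$, or $I=(0,1]$ and $k\le0$.*

*Proof.* (a) Let $o_k(\phi)$ be the oscillation of $F(\rho e^{i\phi})$ for $2^{k-2}\le\rho\le2^{k+1}$. Then $\sum_ko_k(\phi)^r\le3\operatorname{Var}_r(F;\psi',(0,\infty))^r$.

Put $f(w)=F(e^w)$. The value $f'(w)$ is the mean of $f'$ over a disc about $w$ of radius $\frac12\min\{\psi'-\psi,\log2\}$. Integrating first along horizontal chords gives
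$$m_k(F;\psi)\le C\int_{-\psi'}^{\psi'}o_k(\phi)\,d\phi.$$
Now apply Minkowski's inequality.

(b) Write $F(\rho e^{i\phi})=F(2^k)+e(\rho)$ for $2^{k-1}<\rho\le2^k$. The first term has the $r$-variation of the sequence $(F(2^k))$. On the $k$th interval, the supremum and the total variation of $e$ are at most $Cm_k$.

In any partition, the increments of $e$ with both ends in that interval contribute at most $(Cm_k)^r$ to the sum of $r$th powers. Each interval contains endpoints of at most two of the remaining increments. Hence $(\operatorname{var}_re)^r\le C\sum m_k^r$. ∎

## 3. A Necessary Condition

Consider one individual of a normalized population of angle $\theta$, and put $\gamma=2\theta/\pi$. Give $V$ the equivalent Hilbert norm defined by $\|v\|^2=\operatorname{Re}a(v,v)$.

**Lemma 3.1.** *If $d_1,\dots,d_N\in V$ and $a(d_j,d_k)=0$ for $j<k$, then*
$$\sum_j\|d_j\|^2\le2e\sec^3\theta\,(2N+1)^\gamma\,\Big\|\sum_jd_j\Big\|^2.$$

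*Proof.* We may assume that some $d_j$ is nonzero. Let $v_j=d_j+\dots+d_N$. Since $a(v_1-v_j,v_j)=0$, inequality (2.2) gives $\|v_j\|\le\sec\theta\,\|v_1\|$. Consider the polynomial

$$f(z)=\sum_{j\ge k}z^{j-k}a(d_j,d_k).$$

For $z\neq0$ it equals $a\big(\sum_jz^jd_j,\sum_k\bar z^{-k}d_k\big)$. On the unit circle its values therefore lie in the convex set $\overline{\Sigma}_\theta$, and by the Poisson formula they do so in the disc. Also $\operatorname{Re}f(0)=\sum\|d_j\|^2>0$. Hence $f$ has no zeros in the open disc, and $F=f^{-1/\gamma}$ has nonnegative real part there.

The Herglotz formula gives $|F(\rho)|\le|F(0)|(1+\rho)/(1-\rho)$. With $\rho=N/(N+1)$ this reads
$$|f(0)|\le(2N+1)^\gamma|f(\rho)|.$$
Summation by parts yields
$$\Big\|\sum\rho^jd_j\Big\|\le2\sec\theta\,\|v_1\|,\qquad\Big\|\sum\rho^{-k}d_k\Big\|\le\rho^{-N}\sec\theta\,\|v_1\|.$$
Since $\rho^{-N}\le e$, (2.2) completes the proof. ∎

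**Lemma 3.2.** *Let $\|b\|_{V^*},\|c\|_{V^*}\le1$, $0<\psi<\pi-\theta$ and $r>p(\theta)$. The transfer function $G$ is holomorphic on $\Sigma_\psi$, and*

$$\sup_{\Sigma_\psi}|G|+\operatorname{Var}_r(G;\psi,(0,\infty))\le C,\qquad\sum_{k\in J}m_k(G;\psi)\le C|J|^\gamma\tag{3.1}$$

*for every finite $J\subset\mathbb Z$. The constant depends only on $\theta$, $\psi$ and $r$.*

*Proof.* Fix $\psi<\psi'<\pi-\theta$, and put $a_s(v,w)=s(v,w)_H+a(v,w)$. For $s\in\Sigma_{\psi'}$, the angle between $s$ and $a(v,v)$ is at most $\psi'+\theta<\pi$. Therefore

$$|s|\,|v|_H^2+\|v\|^2\le C|a_s(v,v)|.\tag{3.2}$$

By the Lax–Milgram lemma, $G$ is bounded and holomorphic on $\Sigma_{\psi'}$. We compare it with a sequence of Galerkin approximations of the static gain.

*Step 1: the Galerkin sequence.* Define a bounded, positive, injective operator $K$ on $V$ by $(Kv,w)_V=(v,w)_H$. For $k\in\mathbb Z$, let $\Pi_k$ be its spectral projection for $(0,2^{-k}]$, and let $V_k=\Pi_kV$. These spaces decrease as $k$ increases, and

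$$|v|_H\le2^{-k/2}\|v\|\quad(v\in V_k),\qquad\|v-\Pi_kv\|\le2^{k/2}|v|_H\quad(v\in V).\tag{3.3}$$

Define $w_k,w_k^\dagger\in V_k$ by
$$a(w_k,v)=\langle b,v\rangle,\qquad a(v,w_k^\dagger)=\langle v,c\rangle\qquad(v\in V_k).$$
For all sufficiently negative $k$ we have $V_k=V$, so $w_k$ equals a fixed vector $w$ with $\|w\|\le1$. If $\tilde b$ is the Riesz representative of $b$, then $\|w_k\|\le\|\Pi_k\tilde b\|\to0$ as $k\to\infty$.

For $k<l$, the increment $w_k-w_l$ lies in $V_k$, and $a(w_k-w_l,v)=0$ for $v\in V_l$. Thus any $N$ nonoverlapping increments can be completed to at most $2N+1$ vectors that sum to $w$ and satisfy the hypothesis of Lemma 3.1. The sum of their squared norms is at most $CN^\gamma$.

It follows that in any nonoverlapping family the $i$th largest increment has squared norm at most $Ci^{\gamma-1}$. Since $r(1-\gamma)>1$, the sequence $(w_k)$ has $2r$-variation at most $C$ in $V$. Put
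$$d_j=w_j-w_{j+1},\qquad e_k=\sum_j2^{-|j-k|/2}\|d_j\|.$$
Minkowski's inequality gives

$$\sum_ke_k^{2r}\le C,\qquad\sum_{k\in J}e_k^2\le C|J|^\gamma.\tag{3.4}$$

Applied to the adjoint form, the same argument treats $w_k^\dagger$ and the corresponding numbers $e_k^\dagger$.

Set $g_k=a(w_k,w_k^\dagger)=\langle b,w_k^\dagger\rangle=\langle w_k,c\rangle$. For $k<l$,
$$g_k-g_l=a(w_k-w_l,\,w_k^\dagger-w_l^\dagger).$$
The Cauchy–Schwarz inequality now gives $\operatorname{var}_r(g_k)\le C$.

*Step 2: comparison with $G$.* Let $s\in\Sigma_{\psi'}$ with $2^{k-2}\le|s|\le2^{k+1}$, and put $\|v\|_k^2=\|v\|^2+2^k|v|_H^2$. Let $x,x^\dagger\in V$ solve $a_s(x,v)=\langle b,v\rangle$ and $a_s(v,x^\dagger)=\langle v,c\rangle$ for all $v\in V$. Then

$$a_s(x-w_k,v)=\sum_{j<k}a(d_j,\,v-\Pi_{j+1}v)-s(w_k,v)_H.$$

Since $w_k=\sum_{j\ge k}d_j$, (3.3) gives $2^{k/2}|w_k|_H\le e_k$. It also bounds the whole right side by $Ce_k\|v\|_k$. By (3.2), $\|x-w_k\|_k\le Ce_k$. In the same way $\|x^\dagger-w_k^\dagger\|_k\le Ce_k^\dagger$.

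Expanding, and using $G(s)=a_s(x,x^\dagger)$, we find
$$G(s)-g_k=a_s(x-w_k,\,x^\dagger-w_k^\dagger)-s(w_k,w_k^\dagger)_H.$$
Hence $|G(s)-g_k|\le Ce_ke_k^\dagger$, and Cauchy's estimate gives $m_k(G;\psi)\le Ce_ke_k^\dagger$. Now (3.1) follows from (3.4), the bound on $\operatorname{var}_r(g_k)$, and Lemma 2.1(b). ∎

**Theorem 3.1.** *The mean step response of a population of angle $\theta$ belongs to $\mathcal Y(\delta,r)$ whenever $0<\delta<\pi/2-\theta$ and $r>p(\theta)$.*

*Proof.* Since the class is invariant under each $T_\lambda$, we may assume that the population is normalized. Choose $\psi_1>\pi/2$ and $\psi$ with $\psi_1+\delta<\psi<\pi-\theta$. Let $\mathcal C$ consist of the rays $\arg z=\pm\psi_1$, $|z|\ge1$, joined by the unit arc through $1$ and oriented upward.

Laplace inversion in (2.3) gives (see [15, Section 2.6])

$$y(t;q)=\frac1{2\pi i}\int_{\mathcal C}G(z/t;q)\,\frac{e^z\,dz}{z}.\tag{3.5}$$

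The right side is holomorphic for $t\in\Sigma_\delta$, and the measure $e^zdz/z$ has finite total mass on $\mathcal C$. As $t$ moves along a ray, $z/t$ moves monotonically along a ray of $\Sigma_\psi$.

Lemma 3.2 and Minkowski's inequality therefore bound both $\sup_{\Sigma_\delta}|y(\cdot;q)|$ and $\operatorname{Var}_r(y(\cdot;q);\delta,(0,\infty))$. By (i) and (ii), the bounds are uniform in $q$, so they pass to the mean. Dominated convergence gives holomorphy of the mean and $y(0+)=0$. ∎

## 4. Finite Dimensional Systems with Many Time Scales

Fix $0<\theta'<\theta<\pi/2$, and put $\gamma'=2\theta'/\pi$ and $p'=p(\theta')=1/(1-\gamma')$. Constants in this section depend only on $\theta$ and $\theta'$.

On $\mathbb C^N$ we use the Euclidean product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $\mathbf 1=(1,\dots,1)^T$, and let $(Df)_j=f_j-f_{j-1}$ with $f_0=0$.

A parallel connection of $N$ first order systems of unit gain has $\|b\|_{V^*}\|c\|_{V^*}$ of order $N$. We reduce this to $N^{1/p'}$ while keeping the transfer function explicit. The first step gives a diagonal system a suitable inner product.

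**Lemma 4.1.** *Let $\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_N)$, where $\omega_1\ge1$ and $\omega_{j+1}\ge2\omega_j$. There is a real symmetric positive definite matrix $M$ such that $B=M\Lambda$ has the following properties.*

*(a) The form $(Bf,g)$ is $\theta'$-sectorial.*

*(b) $|Df|^2+(Mf,f)\le C\operatorname{Re}(Bf,f)$.*

*(c) $(B\mathbf 1,\mathbf 1)\le CN^{1/p'}$.*

*Proof.* Put $\eta_j=\omega_j/(\omega_{j+1}-\omega_j)\in(0,1]$ for $1\le j<N$, and $\eta_0=\eta_N=0$. Let $L$ be the tridiagonal matrix with

$$L_{jj}=1+\eta_{j-1}+\eta_j,\qquad L_{j,j+1}=-(1+\eta_j),\qquad L_{j+1,j}=-\eta_j.$$

The row sums of $L$ vanish except for the last, which is $1$. The column sums vanish except for the first, which is $1$. Thus $P=I-L/3$ has nonnegative entries, and its row and column sums are at most $1$. By the Schur test, $\|P\|\le1$.

The $(j,j+1)$ and $(j+1,j)$ entries of $L\Lambda^{-1}$ both equal $-1/(\omega_{j+1}-\omega_j)$. Hence $P\Lambda^{-1}=\Lambda^{-1}P^T$, and every $P^n\Lambda^{-1}$ is symmetric.

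Write $(1-z)^{\gamma'}=1-\sum_{n\ge1}\beta_nz^n$, where $0<\beta_n\le Cn^{-1-\gamma'}$ and $\sum\beta_n=1$. Define

$$B=(I-P)^{\gamma'}=\sum_{n\ge1}\beta_n(I-P^n),\qquad M=B\Lambda^{-1}.$$

Then $M$ is real symmetric and $\|B\|\le2$.

For (a), the Sz.-Nagy dilation theorem gives, for each $f$, a positive measure on the unit circle with moments $(P^nf,f)$, $n\ge0$. The number $(Bf,f)$ is the integral of $(1-z)^{\gamma'}$ against that measure. It therefore lies in $\overline\Sigma_{\theta'}$.

For (b), put $h_j=(1+\eta_{j-1})(Df)_j$ and $h_{N+1}=0$. Direct calculation gives
$$(L^Tf)_j=h_j-\frac{\eta_j}{1+\eta_j}\,h_{j+1}.$$
The fractions are at most $\frac12$, so $|Df|\le|h|\le2|L^Tf|$. Next, $L^T=3(I-P^T)^{1-\gamma'}B^T$ and $\|(I-P^T)^{1-\gamma'}\|\le2$. Using (2.2),

$$|Df|\le12|B^Tf|=12\sup_{|g|=1}|(Bg,f)|\le C(\operatorname{Re}(Bf,f))^{1/2}.$$

In particular, $M\Lambda+\Lambda M=B+B^T$ is positive definite. So is $M=\int_0^\infty e^{-t\Lambda}(B+B^T)e^{-t\Lambda}dt$.

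The symmetric matrix $\Lambda^{1/2}M\Lambda^{1/2}$ is similar to $B$, so its norm is at most $2$. Since $|f_j|^2\le j|Df|^2$,
$$(Mf,f)\le2\sum_j\frac{|f_j|^2}{\omega_j}\le2|Df|^2\sum_jj\,2^{1-j}\le8|Df|^2.$$

For (c), the vector $(I-P)\mathbf 1$ is nonnegative with sum $1/3$, and $P$ does not increase the sum of a nonnegative vector. Hence $((I-P^n)\mathbf 1,\mathbf 1)\le\min\{n/3,N\}$. It follows that
$$(B\mathbf 1,\mathbf 1)\le C\sum_nn^{-1-\gamma'}\min\{n,N\}\le CN^{1-\gamma'}.\qquad∎$$

Put
$$\ell_k(s)=\frac{2^k}{s+2^k}\quad(k\ge0),\qquad\ell_{-1}=0.$$

**Definition 4.1.** An *elementary function of order $N$* is a function

$$R(s)=\sum_{j=1}^N\xi_j\,\big(\ell_{k_j}(s)-\ell_{k_{j-1}}(s)\big)^2\,\frac{\sigma_j}{s+\sigma_j},$$

where $-1=k_0<k_1<\dots<k_N$ are integers, called its nodes, and
$$|\xi_j|\le1,\qquad|\sigma_j|\ge\tfrac12,\qquad|\arg\sigma_j|\le\theta'.$$

**Theorem 4.1.** *Every elementary function of order $N$ is the transfer function of a system on $\mathbb C^{3N}$ with a $\theta$-sectorial form such that*

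$$|x|_H\le C\|x\|,\qquad C^{-1}\|x\|^2\le\operatorname{Re}a(x,x)\le C\|x\|^2,\qquad\|b\|_{V^*},\|c\|_{V^*}\le CN^{1/(2p')}.$$

*The system depends measurably on the data in Definition 4.1, and only countably many pairs of norms occur.*

*Proof.* Take $M$ and $B$ from Lemma 4.1 with $\omega_j=2^{k_j}$. Let $\rho_j$ be the integer power of $2$ with $\rho_j\le|\sigma_j|<2\rho_j$. Put
$$M_2=\operatorname{diag}(\rho_j^{-1}),\qquad W=\operatorname{diag}(\sigma_j/\rho_j),\qquad\Xi=\operatorname{diag}(\xi_j).$$
For $x=(x_1,x_2,x_3)\in(\mathbb C^N)^3$, define

$$|x|_H^2=(Mx_1,x_1)+(M_2x_2,x_2)+(Mx_3,x_3),$$
$$\|x\|^2=\operatorname{Re}(Bx_1,x_1)+|x_2|^2+\operatorname{Re}(Bx_3,x_3).$$

These norms depend only on $(k_j)$ and $(\rho_j)$. Lemma 4.1(b) and $\rho_j\ge\frac12$ give $|x|_H\le C\|x\|$. For $\varepsilon>0$, set

$$a(x,v)=(Bx_1,v_1)+(Wx_2,v_2)+(B^Tx_3,v_3)-\varepsilon(W\Xi Dx_1,v_2)-\varepsilon(x_2,Dv_3),$$
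$$\langle b,v\rangle=\varepsilon^{-1}(B\mathbf 1,v_1),\qquad\langle x,c\rangle=\varepsilon^{-1}(x_3,B\mathbf 1).$$

The first three terms of $a$ make up a $\theta'$-sectorial form whose real part lies between $\cos\theta'\|x\|^2$ and $2\|x\|^2$. By Lemma 4.1(b), the last two terms are bounded by $C\varepsilon\|x\|\,\|v\|$. We can therefore fix $\varepsilon=\varepsilon(\theta,\theta')$ so that $a$ is $\theta$-sectorial and satisfies the stated bounds. The bounds on $b$ and $c$ follow from (2.2) and Lemma 4.1(c).

It remains to compute the transfer function. Since $B=M\Lambda$,
$$\Phi(s):=D(sM+B)^{-1}B\mathbf 1=D(s+\Lambda)^{-1}\Lambda\mathbf 1=\big(\ell_{k_j}(s)-\ell_{k_{j-1}}(s)\big)_{j=1}^N.$$
The vector $x=(s-A)^{-1}b$ satisfies

$$Dx_1=\varepsilon^{-1}\Phi(s),\qquad x_2=\operatorname{diag}\Big(\frac{\xi_j\sigma_j}{s+\sigma_j}\Big)\Phi(s),\qquad(sM+B^T)x_3=\varepsilon D^Tx_2.$$

Consequently,
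$$\langle x,c\rangle=(B\mathbf 1)^T(sM+B^T)^{-1}D^Tx_2=\Phi(s)^Tx_2=R(s).\qquad∎$$

## 5. Realization and the Minimal Angle

### 5.1 Decomposition of the Transfer Function

We keep the notation of Section 4. The next lemma represents a transfer function exactly as an average of elementary functions, with summable cost.

**Lemma 5.1.** *Let $\pi-\theta'<\psi'<\pi$ and $1\le r<p'$. Suppose that $G$ is holomorphic on $\Sigma_{\psi'}\cup\{|s|<1\}$, that $G(s)\to0$ as $s\to+\infty$, and that $\operatorname{Var}_r(G;\psi',(0,\infty))<\infty$. Then there are at most countably many numbers $\nu_i>0$ and random elementary functions $R_i$, of nonrandom orders $N_i$, such that*

$$G(s)=\sum_i\nu_i\,\mathbb E R_i(s)\quad(s>0),\qquad\sum_i\nu_iN_i^{1/p'}<\infty.\tag{5.1}$$

*Proof.* Let $\Omega=\Sigma_{\pi-\theta'}\cup\{|s|<\frac12\}$. Divide its closure into
$$\Omega_0=\overline\Omega\cap\{|s|\le1\},\qquad\Omega_n=\overline\Omega\cap\{2^{n-1}<|s|\le2^n\}\quad(n\ge1).$$
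For $s\in\overline\Omega$ and $k\ge0$, the quantity $|s+2^k|$ is comparable to $|s|+2^k$. Hence

$$|\ell_k(s)-1_{\{n\le k\}}|\le C2^{-|n-k|},\qquad s\in\Omega_n.\tag{5.2}$$

Put $g_n=G(2^n)$ for $n\ge0$. By Lemma 2.1(a), the sequence $(\sup_{\Omega_n}|G-g_n|)_n$ is in $\ell^r$. After multiplying $G$ by a positive constant, we may assume $\operatorname{var}_r(g_n)\le1$. Since $g_n\to0$, also $|g_n|\le1$. Fix $r'$ with $r<r'<p'$.

*Step 1: removing the values $g_n$.* For each $m\ge0$, construct a sequence $g^m$ by scanning $n$ downward from infinity. Hold the current value, initially $0$, until $g_n$ differs from it by more than $2^{-m}$, and then reset it to $g_n$.

The sequence $g^m$ is finitely supported, $|g_n-g_n^m|\le2^{-m}$, and $g^0=0$. The variation bound allows at most $2^{mr}$ resets. Thus
$$g=\sum_{m\ge1}h^m,\qquad h^m=g^m-g^{m-1},\qquad|h_n^m|\le3\cdot2^{-m}.$$

Omit those $m$ for which $h^m=0$. For the others, let $k_1<\dots<k_{N_m}$ be the indices $k\ge0$ with $h_k^m\ne h_{k+1}^m$. Then $N_m\le2\cdot2^{mr}$. Let $R^m$ be the elementary function with these nodes, together with $k_0=-1$, and with
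$$\xi_j=\frac{h^m_{k_j}}{3\cdot2^{-m}},\qquad\sigma_j=2^{k_j}.$$
Its $j$th term is $\xi_j(\ell_{k_j}-\ell_{k_{j-1}})^2\ell_{k_j}$. Replacing each $\ell_k$ by $1_{\{n\le k\}}$ turns this term into $\xi_j1_{\{k_{j-1}<n\le k_j\}}$. So (5.2) gives

$$\sup_{\Omega_n}\big|3\cdot2^{-m}R^m-h_n^m\big|\le C2^{-m}\sum_{j=1}^{N_m}2^{-|n-k_j|}.$$

The right side is at most $C2^{-m}$. By Young's inequality, its $\ell^{r'}$ norm in $n$ is at most $C2^{-m}N_m^{1/r'}$, which is summable in $m$. Therefore
$$F=G-\sum_m3\cdot2^{-m}R^m$$
is holomorphic in $\Omega$ and continuous on $\overline\Omega$, and the numbers $f_n=\sup_{\Omega_n}|F|$ belong to $\ell^{r'}$. The terms removed have the form required in (5.1), and $\sum2^{-m}N_m^{1/p'}<\infty$ because $r<p'$.

*Step 2: localizing the remainder.* Let $U(z)=10z^3-15z^4+6z^5$. This polynomial vanishes to third order at $0$ and satisfies $1-U(z)=U(1-z)$. For $k\ge0$, put
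$$\varphi_k=\ell_k-\ell_{k-1},\qquad\chi_k=U(\ell_k)-U(\ell_{k-1}).$$
The $\chi_k$ telescope, so $\sum_k\chi_k=1$. For $k\ge1$,
$$\varphi_k(s)=\frac{2^{k-1}s}{(s+2^k)(s+2^{k-1})},$$
and on $\overline\Omega$ its modulus is comparable to $\min\{|s|2^{-k},\,2^k|s|^{-1}\}$.

The two properties of $U$ give $|\chi_k|\le C|\varphi_k|^3$ on $\overline\Omega$. This also holds for $k=0$, since $\chi_0=U(\varphi_0)$. Thus $F_k=F\chi_k/\varphi_k^2$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$, with

$$F=\sum_k\varphi_k^2F_k,\qquad\sup_{\Omega_n}|F_k|\le C2^{-|n-k|}f_n.$$

The series converges absolutely at each point.

Since $F_k(z)=O(1/|z|)$, Cauchy's formula applies in $\Omega$:
$$F_k(s)=\int_{\partial\Omega}\frac{-z}{s-z}\cdot\frac{F_k(z)\,dz}{2\pi iz}.$$
For $z\in\partial\Omega$, the number $\sigma=-z$ satisfies $|\sigma|\ge\frac12$ and $|\arg\sigma|\le\theta'$. The measure $F_k(z)dz/(2\pi iz)$ has total variation
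$$t_k\le C\sum_n2^{-|n-k|}f_n,$$
so $(t_k)\in\ell^{r'}$. Its polar decomposition gives
$$F_k(s)=t_k\,\mathbb E\Big[\zeta_k\frac{\sigma_k}{s+\sigma_k}\Big],$$
where $\zeta_k$ and $\sigma_k$ are random, $|\zeta_k|=1$, and $\sigma_k$ satisfies the conditions of Definition 4.1.

*Step 3: grouping by size.* For $m\in\mathbb Z$, let $J_m=\{k:2^{-m-1}<t_k\le2^{-m}\}$. Then $|J_m|\le C2^{mr'}$, and $J_m$ is empty for all sufficiently negative $m$. For nonempty $J_m$, put

$$\tilde R^m=\sum_{k\in J_m}2^mt_k\zeta_k\,\varphi_k^2\,\frac{\sigma_k}{s+\sigma_k}.$$

This is a random elementary function of order at most $2|J_m|$. Its nodes are $-1$ and the integers $k-1,k$ for $k\in J_m$, and the terms not displayed have coefficient zero. Finally,
$$F=\sum_m2^{-m}\,\mathbb E\tilde R^m,\qquad\sum_m2^{-m}|J_m|^{1/p'}<\infty,$$
because $r'<p'$. Together with Step 1, this proves (5.1). ∎

### 5.2 Construction of the Population

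**Theorem 5.1.** *Let $y\in\mathcal Y(\delta,r)$, and let*

$$\max\Big\{\frac\pi2-\delta,\ \frac\pi2\Big(1-\frac1r\Big)\Big\}<\theta<\frac\pi2.$$

*Then $y$ is the mean step response of a population of angle $\theta$. The parameter can be taken uniformly distributed on $[0,1]$, with the state of each individual confined to a finite dimensional subspace.*

*Proof.* Choose $\theta'$ strictly between the displayed maximum and $\theta$. Then $r<p'$.

*Step 1: passing to the transfer function.* Decrease $\delta$ slightly, keeping $\pi/2-\delta<\theta'$. Cauchy's estimate now gives $|y'(t)|\le Ce^{C|t|}$ for $t\in\Sigma_\delta$, $|t|\ge1$. For large $\lambda$, the function $\tilde y=T_\lambda y$ satisfies $|\tilde y'(t)|\le Ce^{-|t|}$ on this set.

Consequently $\tilde y$ is bounded on $\Sigma_\delta$, and $\operatorname{Var}_r(\tilde y;\delta,(0,\infty))<\infty$. There is also a constant $y_\infty$ with $|\tilde y(t)-y_\infty|\le Ce^{-t}$ for $t>0$. Define

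$$G(s)=s\int_0^\infty e^{-st}\tilde y(t)\,dt=y_\infty+s\int_0^\infty e^{-st}(\tilde y(t)-y_\infty)\,dt.$$

The second expression is holomorphic for $\operatorname{Re}s>-1$. Rotating the path of integration continues $G$ further by

$$G(s)=\int_0^{\infty e^{i\phi}}e^{-z}\,\tilde y(z/s)\,dz,\qquad|\phi|<\frac\pi2,\quad|\arg s-\phi|<\delta.\tag{5.3}$$

Choose $\psi'$ with $\pi-\theta'<\psi'<\pi/2+\delta$. On each ray of $\Sigma_{\psi'}$ we can use a single $\phi$ with $|\phi|\le\psi'-\delta<\pi/2$. Minkowski's inequality then gives $\operatorname{Var}_r(G;\psi',(0,\infty))<\infty$. Taking $\phi=0$ shows that $G(s)\to\tilde y(0+)=0$ as $s\to+\infty$. Thus Lemma 5.1 applies.

*Step 2: drawing an individual.* We may assume $G\neq0$, since otherwise $b=0$ suffices. Let $Z=\sum_i\nu_iN_i^{1/p'}$. Draw an index $i$ with probability $\nu_iN_i^{1/p'}/Z$, and then draw $R_i$. This experiment takes values in a standard Borel space, so its outcome can be written as a Borel function of a uniform variable $q\in[0,1]$.

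Assign to $q$ the system that Theorem 4.1 provides for $R_i$, with both $b$ and $c$ multiplied by $(ZN_i^{-1/p'})^{1/2}$. Their norms are then at most $C\sqrt Z$, uniformly in $q$. The mean transfer function is

$$\sum_i\frac{\nu_iN_i^{1/p'}}{Z}\cdot ZN_i^{-1/p'}\,\mathbb ER_i(s)=G(s).$$

*Step 3: a common Gelfand triple.* Only countably many pairs of normed spaces occur in Theorem 4.1. Let $V$ and $H$ be their Hilbert direct sums. The embedding $V\hookrightarrow H$ is dense, and it is continuous because the embedding constants are uniform.

Extend each individual's form by the $V$ inner product on all the other summands, and extend its functionals by zero. Its state stays in its own summand, and its transfer function is unchanged. The result is a normalized population of angle $\theta$ satisfying (i)–(iii).

By (2.3), Fubini's theorem and uniqueness of Laplace transforms, its mean step response is $\tilde y$. Subtracting $\lambda(\cdot,\cdot)_H$ from all the forms gives a population of angle $\theta$ with mean step response $T_{-\lambda}\tilde y=y$. ∎

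### 5.3 The Characterization

Let $\theta_*(y)$ be the infimum of the angles of the populations whose mean step response is $y$. The condition $r>p(\theta)$ is equivalent to $\frac\pi2(1-\frac1r)>\theta$. Theorems 3.1 and 5.1 therefore give the two inequalities in the following formula.

**Theorem 5.2.** *For every mean step response $y$ of a population satisfying (i)–(iii),*

$$\theta_*(y)=\inf_{(\delta,r):\ y\in\mathcal Y(\delta,r)}\ \max\Big\{\frac\pi2-\delta,\ \frac\pi2\Big(1-\frac1r\Big)\Big\}.$$

If no angle is prescribed, the variation need only be tested at real times.

**Theorem 5.3.** *A function $y$ on $(0,\infty)$ is the mean step response of a population satisfying (i)–(iii) if and only if all three of the following conditions hold.*

**A.** *$y(0+)=0$.*

**B.** *$y$ extends holomorphically to some sector $\Sigma_{\delta'}$, with $|y(t)|\le Ce^{C|t|}$ there.*

**C.** *$y$ has finite $r$-variation on $(0,1]$ for some $r<\infty$.*

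*Proof.* Every population has an angle, so necessity follows from Theorem 3.1.

Conversely, fix $0<\delta<\min\{\delta',\pi/2\}$. For $k\le0$, let $o_k$ be the oscillation of $y$ on $[2^{k-1},2^k]$. By C, $(o_k)\in\ell^r$.

By B, the functions $z\mapsto y(2^kz)-y(2^k)$ are uniformly bounded on the fixed domain $\Sigma_{\delta'}\cap\{\frac14<|z|<2\}$. On the segment $[\frac12,1]$ they are bounded by $o_k$. The two-constants theorem bounds them on any fixed compact subset of the domain by $Co_k^\kappa$, with $\kappa\in(0,1]$ independent of $k$.

Cauchy's estimate then gives $m_k(y;\delta)\le Co_k^\kappa$ for such a $\kappa$. By Lemma 2.1(b), $y\in\mathcal Y(\delta,r/\kappa)$, and Theorem 5.1 applies. ∎

## 6. Examples and Consequences for Sampled Systems

### 6.1 Examples 6.1 and 6.2; A Prescribed Minimal Angle and an Unrealizable Response

Put $\vartheta(t)=\log(e+1/t)$. For $\operatorname{Re}t>0$ we have $|\operatorname{Im}\vartheta|<\pi/2$ and $\operatorname{Re}\vartheta\ge\max\{1,\log(1/|t|)\}$.

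**Example 6.1.** For $0<\alpha<1$, let
$$y_\alpha(t)=\frac{\sin\vartheta(t)}{\vartheta(t)^\alpha}.$$
This function is bounded and holomorphic in the right half-plane. It is $O((1+|k|)^{-\alpha})$ when $|t|$ is comparable to $2^k$, $k\le0$. Cauchy's estimate and Lemma 2.1(b) give $y_\alpha\in\mathcal Y(\delta,r)$ for all $\delta<\pi/2$ and $r>1/\alpha$.

At the points where $\vartheta=(m+\frac12)\pi$, the values of $y_\alpha$ alternate in sign and have size comparable to $m^{-\alpha}$. Its $r$-variation is therefore infinite for $r\le1/\alpha$. By Theorems 5.1 and 5.2,

$$\theta_*(y_\alpha)=\frac\pi2(1-\alpha).$$

Thus every number in $(0,\pi/2)$ is the minimal angle of a response that is bounded and holomorphic in the whole right half-plane.

**Example 6.2.** The function $\sin\vartheta(t)/\log(1+\vartheta(t))$ is also bounded and holomorphic in the right half-plane, and it vanishes at $0+$. By (5.3), its transfer function is bounded on every $\Sigma_\psi$ with $\psi<\pi$. It therefore has a well-posed realization by [3]. However, its $r$-variation on $(0,1]$ is infinite for every $r$, since $\sum_{m\ge2}(\log m)^{-r}=\infty$. No population satisfying (i)–(iii) produces it.

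### 6.2 The Peak Gain of the Discrete Time Model

Fix a horizon $T>0$, and let $\tau=T/n$. By (2.1), the largest mean output that inputs bounded by $1$ can produce in $n$ steps is

$$\Gamma_n=\sum_{j=1}^n|y(j\tau)-y((j-1)\tau)|.$$

The standard analytic semigroup estimate $|y'(t)|\le C/t$ gives only $\Gamma_n=O(\log n)$.

**Corollary 6.1.** *Every population of angle $\theta$ satisfies $\Gamma_n=O((\log n)^{2\theta/\pi})$. For each $0<\beta<2\theta/\pi$, there is a population of angle $\theta$ with $\Gamma_n\ge C^{-1}(\log n)^\beta$ for all large $n$.*

*Proof.* First suppose that the population is normalized. By the second estimate in (3.1), the total variation of $G(\cdot;q)$ between radii $\rho$ and $n\rho$, on any ray of $\Sigma_\psi$, is at most $C(1+\log n)^{2\theta/\pi}$. Formula (3.5) and averaging give the same bound for the variation of $y$ on $[\tau,n\tau]$.

Undoing the normalization multiplies $y'$ by $e^{\lambda t}$, which is bounded on $[0,T]$. The remaining term $|y(\tau)|$ is bounded. This proves the first assertion.

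For the second, put $\alpha=1-\beta$. By Example 6.1 and Theorem 5.1, $y_\alpha$ is produced by a population of angle $\theta$. On the interval where $|\vartheta(t)-(m+\frac12)\pi|\le\pi/3$, we have $(-1)^my_\alpha\ge C^{-1}m^{-\alpha}$.

For $m\ge m_0$, this interval lies in $(0,T]$ and has length at least $C^{-1}e^{-\pi m}$. For large $n$, it therefore contains a sampling point whenever $m_0\le m\le(\log n)/(2\pi)$. Summing the differences between these sampled values gives $\Gamma_n\ge C^{-1}(\log n)^{1-\alpha}$. ∎

## 7. Concluding Remarks

Assumptions (i)–(iii) restrict a mean response in exactly the three ways listed in Theorem 5.3. The response also determines, through Theorem 5.2, how far from symmetric a population must be in order to produce it. Any positive angle permits the peak gain of the sampled model to diverge as the sampling interval tends to zero.

Two questions are left open here. The first is to characterize the responses for which the infimum $\theta_*(y)$ is attained. The second is to determine which responses remain possible when the forms must come from second order differential operators and depend smoothly on the parameter. The construction in Section 5 provides neither property.
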